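# THE CAPACITY INDEX IN VAPNIK–CHERVONENKIS BOUNDS AS A FUNCTION OF THE LEVEL

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – When the exact exponential rate is factored out of the probability of a uniform deviation of size $\varepsilon$, a power $n^\tau$ of the sample size remains. The capacity index $\tau$ is usually treated as a number attached to the family of sets and to the distribution. We ask how it depends on the level $\varepsilon$. For every family of VC dimension $V$ and every distribution, we prove the bound $\kappa(\varepsilon)n^{V-1}e^{-n\phi(\varepsilon)}$, where $\phi$ is the Kolmogorov–Smirnov rate and $\kappa$ is locally in weak $L^1$. Talagrand's power $V-1/2$ thus improves to $V-1$ at almost every level. For halfspaces we obtain a matching lower bound. Finally, we characterize the functions $\varepsilon\mapsto\tau(\varepsilon)$ which occur when the masses of the sets and of their complements are dense in $[0,1]$.

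*MSC:* 60E15; 60F10; 28A78

## 1. Introduction and motivations

Let $\mu_n$ be the empirical measure of independent observations $X_1,\dots,X_n$ with law $\mu$. Let $\Gamma$ be a nonempty countable family of measurable sets whose Vapnik–Chervonenkis (VC) dimension is at most $V$, where $V\geqslant1$. For a *level* $\varepsilon\in(0,1)$, put

$$\rho(n,\varepsilon)=\Pr\Big\{\sup_{C\in\Gamma}|\mu_n(C)-\mu(C)|>\varepsilon\Big\}.$$

Since [17], bounds on $\rho$ have consisted of an exponential term and a polynomial term $n^\tau$. Three groups of results concern the power $\tau$.

1. *Universal bounds.* Talagrand [15] obtained $\tau=V-1/2$ with Hoeffding's rate $2\varepsilon^2$. Later refinements address the numerical constants [5,12], or insert a normal tail at the price of an additive Berry–Esseen error [10].
2. *Regular families.* For distribution functions on $\mathbb R^d$, where $V=d$, Adler and Brown [1] found the power $V-1$ in the Gaussian limit. Talagrand also lowers his power under an additional entropy assumption on the sets of mass close to $1/2$ (see [15] and [16, Section 2.14]).
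3. *Exact rates.* The large deviation rate was identified in [14,20]. Vayatis [18], following a prediction of Azencott, gave a non-asymptotic bound with this rate and $\tau=3V+21$, and proposed $V-1/2$ as the target. He also used the exact rate to estimate $\tau$ by simulation, as a measure of effective dimension, and reported $\tau=V-1$ for halfspaces.

Such a measurement is made at some level. *How does the result depend on the level that is chosen?* We have not seen this question raised.

It is suggested by the notion of *critical value* in [18], the mass of the sets which are most likely to deviate. In the Gaussian approximation this mass is $1/2$. With the exact rate it moves with $\varepsilon$, so different levels examine different slices of $\Gamma$. One slice can be as complex as the whole family, but, as in Marstrand's slicing theorem [13], most slices cannot. This will explain how the powers $V-1/2$ and $V-1$ coexist.

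*Notations.* Let $H(r,q)=r\log\frac rq+(1-r)\log\frac{1-r}{1-q}$, and

$$h_\varepsilon(q)=H(q+\varepsilon,q),\qquad \phi(\varepsilon)=\min_{0<q<1-\varepsilon}h_\varepsilon(q).$$

The minimum is attained at a unique point $p(\varepsilon)$ (Lemma 3.1). The function $\phi$ is the large deviation rate of the Kolmogorov–Smirnov statistic, and $\phi(\varepsilon)>2\varepsilon^2$.

We write $\rho_+(\mathcal A)=\Pr\{\sup_{C\in\mathcal A}(\mu_n(C)-\mu(C))>\varepsilon\}$. If $\Gamma^c$ denotes the family of complements, then

$$\rho(n,\varepsilon)=\rho_+(\Gamma\cup\Gamma^c)\leqslant\rho_+(\Gamma)+\rho_+(\Gamma^c).\tag{1}$$

Lebesgue measure and cardinality are both written $|\cdot|$, and $\dim$ is Hausdorff dimension.

**DEFINITION 1.1.** – *The pair $(\Gamma,\mu)$ is* full *if $\{\mu(C):C\in\Gamma\cup\Gamma^c\}$ is dense in $[0,1]$. The* capacity index *of a full pair is the function*

$$\tau(\varepsilon)=\limsup_{n\to\infty}\frac{\log\big(\rho(n,\varepsilon)\,e^{n\phi(\varepsilon)}\big)}{\log n},\qquad 0<\varepsilon<1.$$

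Halfspaces, balls and boxes with rational parameters form full pairs with any density on $\mathbb R^d$. For a full pair, $\phi$ is the exact exponential rate at every level.

Unless stated otherwise, $\varepsilon$ lies in $[a,1-a]$ for some $0<a<1/2$. The positive constants $K$ and $c$ depend only on $V$ and $a$, and may change from line to line.

## 2. Main results

Our first result requires neither regularity nor fullness.

**THEOREM 2.1.** – *Let $\kappa(\varepsilon)\in[0,\infty]$ be the smallest number such that*

$$\rho(n,\varepsilon)\leqslant\kappa(\varepsilon)\,n^{V-1}e^{-n\phi(\varepsilon)}\qquad\text{for all }n\geqslant1.$$

*There is a constant $K=K(V,a)$ such that, for all $t>0$,*

$$\big|\{\varepsilon\in[a,1-a]:\kappa(\varepsilon)>t\}\big|\leqslant K/t.$$

*In particular, $\kappa(\varepsilon)$ is finite for almost every $\varepsilon\in(0,1)$.*

*Remark 2.2.* – The proof also gives $\rho\leqslant Kn^{V-1/2}e^{-n\phi}$ at every level. The point of the theorem is the further factor $n^{-1/2}$, obtained for all $n$ at once and with no logarithmic loss.

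*Remark 2.3.* – We work at fixed levels and do not track the constants as $a\to0$. This is why we write powers of $n$ rather than of $n\varepsilon^2$.

The bound is attained by halfspaces. Let $\Gamma_d$ consist of the sets $\{x\in\mathbb R^d:x_d\geqslant\alpha_0+\sum_{i<d}\alpha_ix_i\}$ with rational coefficients. Its VC dimension is $d$ [19]. Every closed halfspace is a pointwise limit of members of $\Gamma_d\cup\Gamma_d^c$, so $\rho$ is the same for $\Gamma_d$ as for the family of all closed halfspaces.

**THEOREM 2.4.** – *Let $\Gamma=\Gamma_d$, and let $\mu$ give mass zero to every hyperplane. Then*

$$0<\liminf_{n\to\infty}\frac{\rho(n,\varepsilon)}{n^{d-1}e^{-n\phi(\varepsilon)}}\leqslant\limsup_{n\to\infty}\frac{\rho(n,\varepsilon)}{n^{d-1}e^{-n\phi(\varepsilon)}}<\infty.$$

*The first inequality holds for every $\varepsilon\in(0,1)$, and the last for almost every $\varepsilon$.*

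*Remark 2.5.* – This proves the experimental formula $\tau=V-1$ of [18, Section 6] at almost every level, with no smoothness or moment assumption. Here $V$ must be read as the dimension $d$ of $\Gamma_d$, and not as the dimension $d+1$ of the family of all halfspaces.

We now answer the question of the introduction.

**THEOREM 2.6.** – *A function $f$ on $(0,1)$ is the capacity index of a full pair of VC dimension at most $V$ if and only if*

(i) $0\leqslant f\leqslant V-1/2$;

(ii) *the set $\{f\geqslant t\}$ is a $G_\delta$ for every $t$;*

(iii) $\dim\{f\geqslant t\}\leqslant 2V-1-2t$ *for* $V-1<t\leqslant V-1/2$.

*Moreover, $\mu$ can always be taken uniform on $[0,1]$, with each member of $\Gamma$ a union of at most $V+1$ intervals.*

*Remark 2.7.* – Every continuous function with values in $[0,V-1]$ is therefore a capacity index. So is the function equal to $V-1/2$ at the Liouville numbers and to $0$ elsewhere. In general, then, an effective dimension read from the tail is not a property of $(\Gamma,\mu)$ alone, and the exceptional set in Theorem 2.1 can be residual.

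The form of Theorem 2.6 is inspired by the characterization of pointwise Hölder exponents [11]. Condition (iii) is the constraint imposed by the VC dimension.

Section 3 collects facts on the rate. Theorem 2.1 is proved in Section 4, Theorem 2.4 in Section 5, and Theorem 2.6 in Section 6.

## 3. Study of the exponential rate

**LEMMA 3.1.** – *The function $h_\varepsilon$ has a unique minimizer $p(\varepsilon)$, and*

$$h_\varepsilon(q)\geqslant\phi(\varepsilon)+\varepsilon^2(q-p(\varepsilon))^2.\tag{2}$$

*The functions $p$ and $\phi$ are smooth, $p'<0$, and $p$ maps $(0,1)$ onto $(0,1/2)$.*

*Proof.* – With $\omega(u)=1/(u(1-u))$, we have

$$h_\varepsilon'(q)=\int_q^{q+\varepsilon}(\omega(u)-\omega(q))\,du,\qquad h_\varepsilon''(q)=\frac{\varepsilon^2}{q^2(q+\varepsilon)}+\frac{\varepsilon^2}{(1-q)^2(1-q-\varepsilon)}\geqslant2\varepsilon^2.$$

The derivative is negative for $q\leqslant(1-\varepsilon)/2$, positive for $q\geqslant1/2$, and tends to $+\infty$ as $q\to1-\varepsilon$. This gives existence, uniqueness, (2), and

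$$(1-\varepsilon)/2<p(\varepsilon)<\min(1/2,1-\varepsilon).$$

At $q=p(\varepsilon)$ we have $q+\varepsilon>1-q>1/2$, so $\partial_\varepsilon h'_\varepsilon(q)=\omega(q+\varepsilon)-\omega(q)>0$. By the implicit function theorem, $p$ is smooth and $p'<0$. Its range follows from the last display. □

We abbreviate $p=p(\varepsilon)$ and $\phi=\phi(\varepsilon)$, and recall the binomial case of the estimates of Bahadur and Ranga Rao [2]. Let $b(k;n,q)=\binom nkq^k(1-q)^{n-k}$. For $r=q+\varepsilon<1$ and $\lambda=\int_q^r\omega\geqslant4a$, we have

$$b(k;n,q)=e^{-nh_\varepsilon(q)-\lambda(k-nr)}\,b(k;n,r).\tag{3}$$

Choose $\eta=\eta(a)>0$ so that $q$ and $r$ stay in a compact subset of $(0,1)$ when $|q-p|\leqslant\eta$. For such $q$, Stirling's formula gives $b(k;n,r)\leqslant Kn^{-1/2}$. For the other $q$, we use $b(k;n,r)\leqslant1\leqslant Kn^{-1/2}e^{a^2n(q-p)^2/2}$. By (2), in both cases,

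$$b(k;n,q)\leqslant Kn^{-1/2}e^{-n\phi-cn(q-p)^2-4a(k-nr)}\qquad(nr<k\leqslant n).\tag{4}$$

Summing over $k$, we get, for any set $C$,

$$\rho_+(\{C\})\leqslant Kn^{-1/2}e^{-n\phi-cn(\mu(C)-p)^2}.\tag{5}$$

If $q=\mu(C)$ satisfies $|q-p|\leqslant n^{-1/2}$ and $n\geqslant K$, then $nh_\varepsilon(q)\leqslant n\phi+K$. Taking $k=\lfloor nr\rfloor+1$ in (3) gives

$$\rho_+(\{C\})\geqslant c\,n^{-1/2}e^{-n\phi}.\tag{6}$$

## 4. Combinatorial method

### 4.1. Counting traces

The *trace* of $C$ on $X_1,\dots,X_n$ is the vector $(\mathbf 1_C(X_i))_{i\leqslant n}$. For $\mathcal A\subset\Gamma$, let $T_n(\mathcal A)$ be the expected number of distinct traces of members of $\mathcal A$. It is nondecreasing in $n$, and monotone and subadditive in $\mathcal A$. By Sauer's lemma there are never more than $(n+1)^V$ traces.

For $I\subset\mathbb R$ and $0\leqslant j\leqslant n$, we set

$$T_n(I)=T_n(\{C\in\Gamma:\mu(C)\in I\}),\qquad D_{n,j}=[j/n,(j+1)/n).$$

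**LEMMA 4.1.** – *Let $n\geqslant V$.*

(i) *The ratio $T_n(\mathcal A)/\binom nV$ is nonincreasing in $n$. Hence $T_{Ln}(\mathcal A)\leqslant(eL)^VT_n(\mathcal A)$ for every integer $L\geqslant1$.*

(ii) *For every $I\subset\mathbb R$, we have $\sum_jT_n(I\cap D_{n,j})\leqslant5(2e)^V\,T_n(I)$.*

*Proof.* – (i) We use the lemma of Haussler, Littlestone and Warmuth [8], which also underlies the packing bound of [7]: a set $F\subset\{0,1\}^n$ of VC dimension at most $V$ spans at most $V|F|$ edges of the cube.

Deleting coordinate $i$ lowers the number of traces by exactly the number of edges in direction $i$. Summing over $i$ and taking expectations gives $n(T_n-T_{n-1})\leqslant VT_n$. For $n>V$, this reads $T_n/\binom nV\leqslant T_{n-1}/\binom{n-1}V$.

(ii) Fix $X_1,\dots,X_n$ and a trace. Let $S$ be the set of $j$ for which this trace is produced by some $C_j\in\Gamma$ with mass in $I\cap D_{n,j}$, and suppose $S\neq\emptyset$.

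For $i\neq j$ in $S$, we have $n\mu(C_i\Delta C_j)\geqslant|i-j|-1$. So $C_i$ and $C_j$ agree on $X_{n+1},\dots,X_{2n}$ with probability at most $e^{1-|i-j|}$. The number $Q$ of agreeing ordered pairs, diagonal included, therefore has mean at most $5|S|$.

By the Cauchy–Schwarz inequality, the $C_j$ have at least $|S|^2/Q$ traces on the new points. By Jensen's inequality, this has mean at least $|S|/5$. Summing over the initial traces and integrating gives $\sum_jT_n(I\cap D_{n,j})\leqslant5T_{2n}(I)$. We conclude with (i). □

### 4.2. Symmetrization

Long ghost samples and hypergeometric probabilities are used in [6,12,18]. Here we keep the exact probabilities and sum over the number of ghost points in the set.

**LEMMA 4.2.** – *Suppose that the members of $\mathcal A$ have masses in $(0,1)$. For $0\leqslant k\leqslant n\leqslant N$,*

$$\Pr\{\exists C\in\mathcal A:n\mu_n(C)=k\}\leqslant T_N(\mathcal A)\,\sup_{C\in\mathcal A}\frac{b(k;n,\mu(C))}{\sum_{s=k}^{N-n+k}b(s;N,\mu(C))}.$$

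*Proof.* – Call the event $E$. On $E$, let $\hat q$ be the mass of the first set that realizes it, in a fixed enumeration of $\mathcal A$. For $k\leqslant s\leqslant N-n+k$, let $T_{N,s}$ be the expected number of traces on $X_1,\dots,X_N$ having $s$ ones, and put $\gamma_s=\binom nk\binom{N-n}{s-k}/\binom Ns$.

By exchangeability, the expected number of these traces with $k$ ones among the first $n$ coordinates is $\gamma_sT_{N,s}$. The selected set produces such a trace whenever it contains exactly $s-k$ of the last $N-n$ points. Hence

$$\mathbb E\big[\mathbf 1_E\,b(s-k;N-n,\hat q)\big]\leqslant\gamma_sT_{N,s}.$$

Since $b(k;n,q)\,b(s-k;N-n,q)=\gamma_s\,b(s;N,q)$, this says that

$$\mathbb E\big[\mathbf 1_E\,b(s;N,\hat q)/b(k;n,\hat q)\big]\leqslant T_{N,s}.$$

It remains to sum over $s$. □

**PROPOSITION 4.3.** – *For $n\geqslant V$,*

$$\rho_+(\Gamma)\leqslant Kn^{-1/2}e^{-n\phi}\sum_{j=0}^nT_n(D_{n,j})\,e^{-cn(j/n-p)^2}.\tag{7}$$

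*Proof.* – Choose an integer $L\geqslant1/a$ with $a\log L\geqslant3+\max_{[a,1-a]}\phi$. By enlarging $K$, we may assume $n\geqslant L$. Sets of mass zero almost surely do not deviate, and sets of mass greater than $1-1/L$ cannot deviate upwards by $\varepsilon$.

For the sets of mass in $(0,1/L)$, apply Lemma 4.2 with $N=Ln$ and keep only the term $s=k$ in the denominator. The ratio is at most

$$L^{-k}(1-1/L)^{-(L-1)n}\leqslant L^{-k}e^n.$$

Summing over $k>na$ gives a contribution of at most $2e^{-n\phi-2n}T_{Ln}(\Gamma)$. By Lemma 4.1(i) and subadditivity, this is bounded by the right side of (7) when $c\leqslant1$.

For the sets of mass $q\in[1/L,1-1/L]$, take $N=2Ln$. The binomial law with parameters $(N,q)$ has mean in $[2n,N-2n]$ and variance at most $Ln/2$. By Chebyshev's inequality it gives mass at least $1/2$ to $[n,N-n]$. The denominator in Lemma 4.2 is thus at least $1/2$.

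For each $j$ and $k$, apply the lemma to those of these sets whose mass satisfies $q\in D_{n,j}$ and $n(q+\varepsilon)<k$. There are none unless $k>j+n\varepsilon$. By (4) and Lemma 4.1(i), the probability in the lemma is at most

$$K\,T_n(D_{n,j})\,n^{-1/2}e^{-n\phi-cn(j/n-p)^2-4a(k-j-n\varepsilon)}.$$

Summing over $k$ and $j$ proves (7). □

From (1), (7) and Lemma 4.1(ii), we obtain at every level

$$\rho(n,\varepsilon)\leqslant Kn^{V-1/2}e^{-n\phi}.\tag{8}$$

### 4.3. A maximal inequality

Call an open interval $I$ *$t$-crowded* if, for some $n\geqslant V$,

$$|I|\geqslant n^{-1/2}\qquad\text{and}\qquad T_n(I)>t\,|I|\binom nV.\tag{9}$$

**PROPOSITION 4.4.** – *The union $\Omega_t$ of the $t$-crowded intervals satisfies $|\Omega_t|\leqslant K(V)/t$.*

A union bound over the scales $n$ would diverge. Lemma 4.1(i) lets us replace it by a telescoping sum.

*Proof.* – Cover a compact subset of $\Omega_t$ by finitely many crowded intervals. Selecting greedily by decreasing length, we find $I_1,\dots,I_J$ among them whose concentric triples are disjoint and whose concentric ninefold dilates cover the compact set. Let $n_j$ satisfy (9) for $I_j$, and set

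$$B_n=\bigcup_{j:\,n_j\geqslant n}I_j.$$

Let $G_n$ be the event that any $C,C'\in\Gamma$ with $\mu(C\Delta C')>n^{-1/2}$ have different traces on $X_1,\dots,X_n$. We use the net theorem [3,9]: if a countable family has at most $M$ traces on any $2n$ points and $n\delta\geqslant8$, then the probability that some member of mass greater than $\delta$ misses the sample is at most $2M2^{-n\delta/2}$. Applied to the symmetric differences, it gives

$$\Pr(G_n^c)\leqslant2(2n+1)^{2V}2^{-\sqrt n/2}\qquad(n\geqslant64).$$

The set $B_n$ is the union of $B_{n+1}$ and of the $I_j$ with $n_j=n$. There are at most $\sqrt n+2$ such $I_j$, because they are disjoint, meet $[0,1]$, and have length at least $n^{-1/2}$. These pieces of $B_n$ are at mutual distances greater than $n^{-1/2}$. On $G_n$, sets whose masses lie in different pieces therefore have different traces. Hence

$$T_n(B_{n+1})+\sum_{j:\,n_j=n}T_n(I_j)\leqslant T_n(B_n)+(\sqrt n+3)(n+1)^V\Pr(G_n^c).$$

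Put $u_n=T_n(B_n)/\binom nV$. Lemma 4.1(i) gives $T_n(B_{n+1})/\binom nV\geqslant u_{n+1}$. Dividing by $\binom nV$ and using (9), we obtain

$$t\sum_{j:\,n_j=n}|I_j|\leqslant u_n-u_{n+1}+e_n,\qquad\text{where }\sum_{n\geqslant V}e_n\leqslant K(V).$$

Since $u_V\leqslant2^V$, summing over $n$ gives $t\sum_j|I_j|\leqslant2^V+K(V)$. The compact set has measure at most $9\sum_j|I_j|$, and the result follows by inner regularity. □

### 4.4. Proof of Theorem 2.1

Each function $\rho(n,\cdot)$ is lower semicontinuous, so $\kappa$ is measurable. Let $t\geqslant1$ and $n\geqslant V$, and suppose that $p(\varepsilon)\notin\Omega_t$.

For an integer $l\geqslant1$, let $I_l$ be the open interval with centre $p$ and radius $2l/\sqrt n$. It is not crowded, so $T_n(I_l)\leqslant4tl\,n^{V-1/2}$. It contains every $D_{n,j}$ with $l-1\leqslant\sqrt n\,|j/n-p|<l$. Grouping the terms of (7) accordingly and using Lemma 4.1(ii), we get

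$$\rho_+(\Gamma)\leqslant Kn^{-1/2}e^{-n\phi}\sum_{l\geqslant1}e^{-c(l-1)^2}T_n(I_l)\leqslant Kt\,n^{V-1}e^{-n\phi}.$$

After enlarging $K$, the final bound also holds for $n<V$.

The same argument applies to $\Gamma^c$. By (1), we have $\kappa(\varepsilon)\leqslant Kt$ unless $p(\varepsilon)$ belongs to a set of measure at most $K/t$. Since $|p'|\geqslant c$ on $[a,1-a]$, this proves the theorem for large $t$. For bounded $t$ it is trivial. □

## 5. Second moment method

### 5.1. A lower bound

**PROPOSITION 5.1.** – *Let $n\geqslant K$, and let $\mathcal F$ be a finite nonempty family of sets whose masses are within $n^{-1/2}$ of $p$. Then*

$$\rho_+(\mathcal F)\geqslant c\,n^{-1/2}e^{-n\phi}\,\frac{|\mathcal F|}{\max_{C\in\mathcal F}\sum_{C'\in\mathcal F}e^{-cn\mu(C\Delta C')}}.$$

*Proof.* – Let $A_C=\{\mu_n(C)-\mu(C)>\varepsilon\}$. Fix $C,C'\in\mathcal F$ and put

$$q=\mu(C),\quad r=q+\varepsilon,\quad\alpha=\mu(C\setminus C'),\quad\beta=\mu(C'\setminus C).$$

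Condition on $n\mu_n(C)=k$, where $k>nr$. The numbers $Y_-$ and $Y_+$ of sample points in $C\setminus C'$ and in $C'\setminus C$ are then independent binomial variables. Their respective means are

$$\frac{k\alpha}q\geqslant(1+a)n\alpha,\qquad\frac{(n-k)\beta}{1-q}\leqslant(1-a)n\beta.$$

The event $A_{C'}$ reads $Y_+-Y_--n(\beta-\alpha)+(k-nr)>0$. For $\theta>0$, its conditional probability is therefore at most

$$\exp\Big\{\theta(k-nr)+n\beta\big[(1-a)(e^\theta-1)-\theta\big]+n\alpha\big[\theta-(1+a)(1-e^{-\theta})\big]\Big\}.$$

Both brackets equal $-a\theta+O(\theta^2)$. Fix $\theta\leqslant2a$ so small that both are negative. Multiplying by (4) and summing over $k$ gives

$$\Pr(A_C\cap A_{C'})\leqslant Kn^{-1/2}e^{-n\phi-cn\mu(C\Delta C')}.$$

We conclude with (6) and the Cauchy–Schwarz inequality, in the form

$$\Pr\Big(\bigcup_CA_C\Big)\geqslant\Big(\sum_C\Pr(A_C)\Big)^2\Big/\sum_{C,C'}\Pr(A_C\cap A_{C'}).\qquad\square$$

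For a full pair, choose a member of $\Gamma\cup\Gamma^c$ with mass in $(p+2j/n,\,p+(2j+1)/n)$ for each $0\leqslant j<\lfloor\sqrt n/2\rfloor$. The denominator in Proposition 5.1 is then bounded, so

$$\rho(n,\varepsilon)\geqslant c\,e^{-n\phi}\qquad(n\geqslant K).\tag{10}$$

### 5.2. Proof of Theorem 2.4

The upper bound is Theorem 2.1. For the lower bound we need many well separated halfspaces of nearly critical mass. We find them on the boundary of a zonoid (see [4] for this classical construction).

Let $g(x)=(1,x)/\sqrt{1+\|x\|^2}\in\mathbb R^{d+1}$, and set

$$z(C)=\int_Cg\,d\mu,\qquad v=z(\mathbb R^d),\qquad Z=\Big\{\int\psi g\,d\mu:0\leqslant\psi\leqslant1\Big\}.$$

The set $Z$ is compact, convex, and symmetric about $v/2$. For each unit vector $u$, the set $\{\langle u,g\rangle=0\}$ is a hyperplane or is empty, so it is $\mu$-null. It follows that $Z$ lies in no hyperplane, so $v/2$ is interior to $Z$.

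It also follows that $\int\psi\langle u,g\rangle\,d\mu$ is maximal only when $\psi$ is almost everywhere the indicator of $C_u=\{\langle u,g\rangle\geqslant0\}$. Each $C_u$ is a closed halfspace, $\emptyset$, or $\mathbb R^d$. Thus $u\mapsto z(C_u)$ maps the unit sphere onto $\partial Z$, and $z(C_u)$ determines $\mu(C_u)$.

Both quantities are continuous in $u$, by dominated convergence. Since the sphere is compact, there is a continuous function $\nu$ on $\partial Z$ with $\nu(z(C_u))=\mu(C_u)$. In particular, $\nu(0)=0$ and $\nu(v)=1$.

Fix a two-dimensional subspace $P$ containing $v$, and let $\pi$ be the orthogonal projection onto $P^\perp\cong\mathbb R^{d-1}$. The point $sv$ is interior to $Z$ for $0<s<1$. It lies outside $Z$ for $s\notin[0,1]$, as its first coordinate shows. Hence, as $y\to0$ in $P^\perp$, the endpoints of the chord $Z\cap(y+\mathbb Rv)$ tend to $0$ and $v$.

For small $y$, these endpoints lie on the boundary of the planar convex body $Z\cap(y+P)$. That boundary is a connected subset of $\partial Z$, so $\nu$ takes every intermediate value on it. Consequently there is $\delta=\delta(\mu,\varepsilon)>0$ such that, whenever $|q-p|\leqslant\delta$ and $\|y\|\leqslant\delta$, some closed halfspace $C$ satisfies

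$$\mu(C)=q,\qquad\pi z(C)=y.$$

For large $n$, choose such a halfspace for each $(q,y)=(p+j/n,\,k/n)$, where $j\in\mathbb Z$, $|j|\leqslant\sqrt n$, $k\in\mathbb Z^{d-1}$ and $\|k\|\leqslant\delta n$. The cardinality of the resulting family $\mathcal F$ is of order $n^{d-1/2}$. Since $\|g\|=1$, any two of its members satisfy

$$n\mu(C\Delta C')\geqslant\max(|j-j'|,\|k-k'\|).$$

The denominator in Proposition 5.1 is therefore bounded, and the lower bound follows. □

## 6. Proof of Theorem 2.6

### 6.1. Necessity

Condition (i) follows from (8) and (10). For (ii), write

$$\{\tau\geqslant t\}=\bigcap_{k\geqslant2}\bigcup_{n\geqslant k}\big\{\varepsilon:\rho(n,\varepsilon)e^{n\phi(\varepsilon)}>n^{t-1/k}\big\}.$$

The sets in braces are open, by lower semicontinuity.

For (iii), fix $0<\delta<1/4$ and suppose that $\tau(\varepsilon)\geqslant t$. For one of $\Gamma$ and $\Gamma^c$, we have $\rho_+e^{n\phi}>n^{t-\delta}$ infinitely often. By symmetry, it suffices to bound the dimension of the set of levels at which this happens for $\Gamma$.

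In the sum in (7), the terms with $|j/n-p|>n^{-1/2}\log n$ add up to at most $Kn^Ve^{-c\log^2n}$. By Lemma 4.1(ii), we thus have, for infinitely many $n$,

$$T_n\big([p-2n^{-1/2}\log n,\ p+2n^{-1/2}\log n]\big)\geqslant c\,n^{t+1/2-\delta}.$$

Choose $m$ with $4^{m-1}<n\leqslant4^m$, and use monotonicity in $n$ and subadditivity. For infinitely many $m$, the point $p$ is then within $6m2^{-m}$ of a half-open dyadic interval $I$ of length $2^{-m}$ such that

$$T_{4^m}(I)\geqslant4^{m(t+1/2-2\delta)}.$$

Lemma 4.1(ii) gives $\sum_IT_{4^m}(I)\leqslant K(V)4^{mV}$. So at most $K(V)2^{m(2V-1-2t+4\delta)}$ intervals of length $2^{-m}$ have this property. The points that lie within $6m2^{-m}$ of one of them for infinitely many $m$ form a set of dimension at most $2V-1-2t+4\delta$. The diffeomorphism $p$ preserves dimension, and letting $\delta\to0$ proves (iii).

### 6.2. A covering lemma

From now on dyadic intervals are closed. If $I$ has *generation* $m$, that is, length $2^{-m}$, let $I^*$ be its closed $m^22^{-m}$-neighbourhood. We use a variant of Whitney's decomposition.

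**LEMMA 6.1.** – *Let $E\subset U\subset(0,1/2)$ with $U$ open. Let $s>0$ satisfy $s>\dim E$, and let $m_0\geqslant1$. Then $E$ is covered by a family $\mathcal W$ of dyadic intervals of generations at least $m_0$ such that*

(a) *for each $m$, at most $2^{ms}$ members have generation $m$;*

(b) *the intervals $I^*$, $I\in\mathcal W$, lie in $U$, and each point belongs to finitely many of them.*

*Proof.* – Take an open set $O$ with $E\subset O\subset U$. Let $\mathcal W$ consist of the maximal intervals among those of generation at least $m_0$ which satisfy $I^*\subset O$. They cover $O$.

If $I\in\mathcal W$ has generation $m>m_0$, its parent fails the condition. Every point of $I^*$ is then within $5m^22^{-m}$ of the complement of $O$. For a given point of $O$ this bounds $m$, which proves (b). If $s\geqslant1$, then (a) is automatic and we take $O=U$.

If $s<1$, choose $\sigma>0$ with $\dim E<\sigma<s$. Increase $m_0$ so that $10m^22^{m\sigma}\leqslant2^{ms}$ for all $m\geqslant m_0$. Each set $\{x\in E:\operatorname{dist}(x,U^c)>1/l\}$, $l\geqslant1$, has zero $\sigma$-dimensional Hausdorff measure. Hence $E$ is covered by open intervals $O_j\subset U$ with $\sum_j|O_j|^\sigma<2^{-m_0}$. Let $O$ be their union. Since $x\mapsto x^\sigma$ is subadditive, the components of $O$ satisfy the same inequality.

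No member of $\mathcal W$ then has generation $m_0$. For $m>m_0$, at most $2^{m\sigma}$ components are long enough to contain a member of generation $m$. Each contains at most $10m^2$ of them, because they lie within $5m^22^{-m}$ of its endpoints. This proves (a). □

### 6.3. Construction of the family

Let $f$ satisfy (i)–(iii). For rational $t\in(0,V-1/2]$, the set $E_t=p(\{f\geqslant t\})$ has dimension at most $2V-1-2t$; this is automatic when $t\leqslant V-1$. Write $E_t$ as the intersection of a decreasing sequence of open sets $U_{t,k}\subset(0,1/2)$.

Let $(t_i)_{i\geqslant2}$ list each of these rationals infinitely often, and put

$$U_i=\bigcap_{j\leqslant i,\ t_j\leqslant t_i}U_{t_j,i}\supset E_{t_i}.$$

Let $m_*\geqslant3$ be an integer, taken large in terms of $V$. Apply Lemma 6.1 to $E_{t_i}\subset U_i$ with

$$s=2V-1-2t_i+1/i,\qquad m_0=\max(i^2,m_*),$$

and call the resulting family $\mathcal W_i$. A *label* is a pair $(i,I)$ with $I\in\mathcal W_i$. Its generation is that of $I$. The labels have the following property.

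**(P)** *For each $\varepsilon$ and each $\delta>0$, only finitely many labels satisfy both $p(\varepsilon)\in I^*$ and $t_i>f(\varepsilon)+\delta$.*

Indeed, if there is such a label, we can choose $j$ with $f(\varepsilon)<t_j<f(\varepsilon)+\delta$. For large $i$ we have $p(\varepsilon)\notin U_{t_j,i}$, and hence $p(\varepsilon)\notin U_i$ whenever $t_i>f(\varepsilon)+\delta$. Each of the finitely many remaining $i$ contributes finitely many labels, by (b).

Let $\mu$ be uniform on $[0,1]$. For every $m\geqslant m_*$, place in $(1/2,1]$ a collection of $R_m=\lfloor4^mm^{-4}\rfloor$ intervals of length $m^24^{-m}$, called *cells* of generation $m$. All the cells can be taken disjoint, since $\sum_{m\geqslant3}m^{-2}<1/2$. A *block* is a union of $V$ distinct cells of the same generation.

To each label $(i,I)$ of generation $m$ we allot

$$M(i,I)=\big\lceil4^{m(t_i+1/2-1/i)}\big\rceil$$

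blocks of generation $m$, *never using a block twice*. This is possible when $m_*$ is large, because by (a) the number of blocks of generation $m$ required is at most

$$2\cdot4^{mV}\sum_{2\leqslant i\leqslant\sqrt m}2^{-m/i}\leqslant2\sqrt m\,2^{-\sqrt m}\,4^{mV}\leqslant\binom{R_m}V.$$

Let $q_I$ be the centre of $I$. The family $\Gamma$ consists of the intervals $[0,x]$ with $x\in[0,1/2]$ rational, together with the sets

$$[0,\ q_I-Vm^24^{-m}]\cup B,\tag{11}$$

where $B$ is allotted to a label $(i,I)$ of generation $m$. Since $2^{-m-1}\leqslant q_I<1/2$ and $m_*$ is large, the right endpoint in (11) lies in $(0,1/2)$, and the set has mass $q_I$. The pair $(\Gamma,\mu)$ is full.

*The VC dimension of $\Gamma$ is at most $V$.* Suppose that $V+1$ points are shattered. At most one lies in $[0,1/2]$, where the sets are nested. The others lie in distinct cells, and there are at most $V$ of them because some member of $\Gamma$ contains them all. So exactly $V$ points lie in cells and one lies in $[0,1/2]$. The $V$ points determine a block, so only one member of $\Gamma$ contains them all. Shattering requires two such members, which is a contradiction.

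We now fix $\varepsilon$ and prove that $\tau(\varepsilon)=f(\varepsilon)$.

### 6.4. The lower bound

By (10), we may assume $f(\varepsilon)>0$. Let $t\in(0,f(\varepsilon)]$ be rational. For each of the infinitely many $i$ with $t_i=t$, some $I\in\mathcal W_i$ contains $p$. Let $m\geqslant i^2$ be its generation, and take $n=4^m$.

The sets (11) with label $(i,I)$ have mass within $n^{-1/2}$ of $p$. Their pairwise symmetric differences have mass at least $2m^2/n$. The denominator in Proposition 5.1 is thus at most $1+4^{mV}e^{-2cm^2}$, which is less than $2$ for large $i$. Hence

$$\rho(n,\varepsilon)e^{n\phi}\geqslant c\,n^{t-1/i}.$$

Letting $i\to\infty$ and then $t\to f(\varepsilon)$ gives $\tau(\varepsilon)\geqslant f(\varepsilon)$.

### 6.5. The upper bound

All members of $\Gamma^c$ have mass at least $1/2>p$. By (7), $\rho_+(\Gamma^c)e^{n\phi}$ tends to zero.

Fix $0<\delta<1$. Given $n$, let $\Gamma'$ consist of the sets (11) whose cells are longer than $1/n$, and let $\Gamma''=\Gamma\setminus\Gamma'$.

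*Long cells.* By (5) and the union bound,

$$\rho_+(\Gamma')e^{n\phi}\leqslant Kn^{-1/2}\sum M(i,I)\,e^{-cn(q_I-p)^2},$$

where the sum runs over the labels whose generation satisfies $4^m<nm^2$.

If $p\notin I^*$, then $n(q_I-p)^2\geqslant nm^44^{-m}>m^2$. These labels contribute at most $\sum_m4^{mV}e^{-cm^2}<\infty$ to the sum.

At most $Km^{5/2}$ labels of generation $m$ satisfy $p\in I^*$. By (P), apart from finitely many labels in all, they have $M(i,I)\leqslant2\cdot4^{m(f(\varepsilon)+\delta+1/2)}$. The condition $4^m<nm^2$ implies $m=O(\log n)$ and $4^m=O(n\log^2n)$. We obtain

$$\rho_+(\Gamma')e^{n\phi}=O\big(n^{f(\varepsilon)+2\delta}\big).\tag{12}$$

*Short cells.* Let $S=\sup_{0\leqslant x\leqslant1/2}(\mu_n([0,x])-x)$. Let $W$ be the largest number of sample points in a cell of length at most $1/n$. Every $C\in\Gamma''$ satisfies

$$\mu_n(C)-\mu(C)\leqslant S+VW/n.$$

For the family of intervals $[0,x]$ we have $T_n(D_{n,j})\leqslant2$. So (7) gives $\Pr\{S>\varepsilon'\}\leqslant Ke^{-n\phi(\varepsilon')}$, uniformly for $\varepsilon'\in[\varepsilon/2,\varepsilon]$. Since $\phi$ is Lipschitz on this interval,

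$$\Pr\{S>\varepsilon-Vw/n\}\leqslant Ke^{-n\phi+Kw}\tag{13}$$

when $0\leqslant Vw\leqslant n\varepsilon/2$. After enlarging $K$, this also holds for greater $w$, since the right side then exceeds $1$.

Condition on the variables $\min(X_i,1/2)$, which determine $S$. The points falling in $(1/2,1]$ are then independent and uniform there. A short cell has conditional mass at most $2/n$, and these masses sum to at most $1$. For $w\geqslant1$, the conditional probability that $W\geqslant w$ is therefore at most

$$\binom nw(2/n)^{w-1}\leqslant n2^w/w!.$$

The last bound is also valid for $w=0$. Using (13) and $\min(1,x)\leqslant x^\delta$, we get

$$\rho_+(\Gamma'')e^{n\phi}\leqslant K\sum_{w\geqslant0}\Big(\frac{n2^w}{w!}\Big)^\delta e^{Kw}=O(n^\delta).\tag{14}$$

Since $f\geqslant0$, the estimates (12) and (14) give $\tau(\varepsilon)\leqslant f(\varepsilon)+2\delta$. Letting $\delta\to0$ completes the proof. □

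## 7. Open issues

Three questions are not settled here.

- Does $n^{1-V}e^{n\phi(\varepsilon)}\rho(n,\varepsilon)$ converge at almost every level, for every pair of VC dimension $V$? Theorem 2.1 provides the maximal inequality with which such a proof would usually begin.
- If the pair is not full, the critical value stays at the edge of a gap in the range of masses over whole intervals of levels. The exact rate then exceeds $\phi$. Which indices, defined relative to that rate, occur on these intervals?
- The slice examined at level $\varepsilon$ has width of order $1/(\varepsilon\sqrt n)$, and its centre is at a distance of order $\varepsilon$ from $1/2$. This suggests that the gain over $V-1/2$ begins near $\varepsilon=n^{-1/4}$. Is there a version of Theorem 2.1, uniform as $\varepsilon\to0$, which describes this transition?
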